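# The Coordination Set of a Four-Controller Cascade Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuff and Zhao characterized the empirical distributions that two controllers can produce when the first observes an i.i.d. source and the second observes only the actions of the first. We study longer cascades. The links remain noiseless, the alphabets are finite, the first controller is non-causal, and each later controller is either non-causal or strictly causal. We give single-letter characterizations for three controllers and for any number of non-causal controllers.

For four controllers, of which only the second is strictly causal, we show that no algorithm can approximate the optimal average score from the alphabets and a rational score function, even for a uniform source. Consequently this cascade has no single-letter or finite-letter characterization with computable cardinality bounds, and achievability is undecidable. The proof constructs games in which every good strategy encodes a tuple of permutations. It then applies an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.

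## I. Introduction

An action that others can observe is also a message. Cuff and Zhao [1] determined how much this implicit communication can accomplish between two controllers. The first turns an i.i.d. source $X^n$ into actions $A^n$, and the second turns $A^n$ into actions $B^n$. If both are non-causal, an empirical distribution is achievable exactly when $H(A)\ge I(X;A,B)$. If the second is strictly causal, the condition becomes $H(A|B)\ge I(X;A,B)$.

These formulas suggest a general theory in which the entropy of each action, suitably conditioned, acts as a link capacity. A cascade is the most favorable network for such a theory, since it has one source, one path, no noise and no side information. We show that the theory extends to three controllers and fails at four. With a non-causal first controller, and later controllers that are non-causal or strictly causal, the results are as follows.

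- If all controllers are non-causal, there is a single-letter formula for every length (Theorem IV.1).
- For three controllers, there is a single-letter formula in each remaining case (Theorem V.1).
- If two non-causal controllers are appended to the strictly causal system of [1], the optimal average score is not computable from the alphabets and the score function (Theorem VI.1).

The third statement is the main result. The first two show that, within this family, it uses the fewest controllers and the fewest causal controllers possible.

### A. A "Warehouse" Problem

Each day has a random file, and a coin flip decides whether Bob must produce that file on that day. He is shown the file the next morning in either case. A warehouse has one shelf per day, each the size of a file. The shelves may hold any encoding of the files, but they are stocked without knowledge of the coins. Alice knows all the files and coins. Each day she may ship that day's shelf to Bob, and she may do so on half of the days. How should the warehouse be stocked?

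One solution is to put each file on an earlier shelf, in any order, and ship the shelves that will be needed. One might expect coding to offer many other solutions. In the version of this problem analyzed in Section VI, which has large files, it adds essentially no freedom to the shipping pattern. That pattern must be close to a permutation of the coin flips, and the permutation cannot depend on the coins.

Four controllers can enforce the rules of the warehouse. By tying several warehouses together, a score function can then test equations among permutations.

## II. Related Settings

Gossner, Hernández and Neyman [2] studied implicit communication in repeated games where past source symbols are public. The formulas of [1] have been extended to decoders that observe one another's reconstructions [3], to noisy observation of actions [4], and to strong coordination [5]. Cascades with explicit rate-limited links have single-letter solutions for empirical coordination [6] and for secure channel synthesis [7]. Our two positive results use the superposition and block-Markov methods of this literature.

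Whether memoryless problems always admit computable characterizations is an old question [8]. Negative answers are known for channels with memory [9], and for network coding and entropic representability when the number of variables grows with the instance [10], [11]. Here the source is i.i.d. and the network is one fixed line. Only the alphabets and the score vary.

The hardness comes from the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous–Lyons conjecture [12], [13], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [14]. We use their theorem without reproving it. Our contribution is to extract permutations from arbitrary block codes. One step adapts Håstad's noisy form [15] of the Blum–Luby–Rubinfeld test [16]. Another uses the idea, familiar from bounded-occurrence constraint satisfaction [17], of biasing well-separated monomials.

## III. Cascade of Controllers

### A. Problem Statement

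The source $X^n$ is i.i.d. with law $p_0$ on a finite alphabet. Set $A_0^n=X^n$. For $j=1,\dots,m$, Controller $j$ produces a sequence $A_j^n$ over a finite alphabet with at least two letters. Following the delay notation of [1], it obeys one of the rules

$$
\begin{aligned}
A_j^n&=f_j(A_{j-1}^n) &&\text{(non-causal, } d_j=-\infty),\\
A_{j,i}&=f_{j,i}(A_{j-1}^{i-1}) &&\text{(strictly causal, } d_j=1).
\end{aligned}
$$

We take $d_1=-\infty$ throughout. Write $A_{j:m}=(A_j,\dots,A_m)$, which is empty for $j=m+1$. Logarithms are binary.

A conditional distribution $p(a_{1:m}|x)$ is *achievable* if, for every $\epsilon>0$, some code brings the empirical distribution of source and actions within $\epsilon$ of $p_0p$ in total variation, with probability at least $1-\epsilon$. The *coordination set* $\mathcal P$ consists of the achievable distributions.

### B. Expected Statistics

Codes can be repeated and concatenated without violating causality. By the law of large numbers, $\mathcal P$ is therefore the closure of the set of expected empirical distributions of codes, conditioned on the source letter. It is compact and convex. Private or shared randomness does not enlarge it.

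### C. Optimal Average Score

For a score function $\Pi(x,a_{1:m})$, the supremum of the expected average score over all codes is

$$
v(\Pi)=\max_{p\in\mathcal P}\mathbf E\,\Pi .
$$

When $p_0$ and $\Pi$ are rational, enumerating codes gives lower bounds that converge to $v(\Pi)$. Computability thus depends on whether converses can be generated that converge to it from above.

## IV. Non-causal Controllers

**Theorem IV.1.** *Suppose all $m$ controllers are non-causal. Then $p\in\mathcal P$ if and only if there are numbers $r_1\ge\dots\ge r_m\ge r_{m+1}=0$ such that*

$$
r_j\ge I(X;A_{j:m}),\qquad r_j-r_l\le H(A_j|A_{l:m})\qquad(1\le j<l\le m+1).
$$

### A. Achievability

A *tree codebook* has its root at level $m+1$ and its leaves at level $1$. Each node at level $j\le m$ carries a word drawn letter by letter from $p(a_j|a_{j+1:m},z)$, given the words of its ancestors and a side sequence $Z^n$. We use the following form of soft covering (see [7]).

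**Lemma IV.2.** *Let $(X^n,Z^n)$ be i.i.d., and draw a tree codebook given $Z^n$, with constant branching within each level. Suppose each level $j\le m$ has at least $2^{n(I(X;A_{j:m}|Z)+\epsilon)}$ nodes. Then a leaf can be selected so that the joint law of sequences, codebook and leaf is within $o(1)$ in total variation of the following planted law. The leaf is uniform, the words on its path are drawn from $p(a_{1:m}|x,z)$, and all other words are drawn as usual.*

*Proof.* The density of the planted law of the sequences and codebook, relative to the actual law, is the average over leaves of

$$
p(x^n|z^n,\text{words on the path})/p(x^n|z^n).
$$

Deleting the terms that are not jointly typical changes this by $o(1)$ in $L^1$. Now fix $(x^n,z^n)$. Terms whose paths meet only at the root are independent. Terms whose lowest common node is at level $j\le m$ have expected product at most $2^{n(I(X;A_{j:m}|Z)+\epsilon/2)}$. The fraction of such pairs is at most the reciprocal of the size of level $j$. So the variance is at most $m2^{-n\epsilon/2}$, and the density tends to $1$ in $L^1$. Select the leaf from its planted posterior. ∎

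Take $Z$ constant, and give each node at level $j+1$ exactly $\lceil2^{n(r_j-r_{j+1}+\epsilon)}\rceil$ children. Controller 1 selects a leaf by the lemma. Controller $j$ plays the word at level $j$ of its path, and Controller $j+1$ must identify the node carrying that word.

Work under the planted law, and condition on a typical selected path. At most $2^m2^{n(r_j-r_l+m\epsilon)}$ rival nodes at level $j$ branch from this path at level $l$. Each carries the same word with probability at most $2^{-n(H(A_j|A_{l:m})-\epsilon)}$. By Markov's inequality, with high probability only $2^{O(n\epsilon)}$ nodes match.

Controller $j$ breaks the tie by writing the rank of the correct node among the matches, using $O(n\epsilon)$ extra stages. These stages change the empirical distribution by $O(\epsilon)$. Let $n\to\infty$ and then $\epsilon\to0$.

### B. Converse

Set $r_j=H(A_j^n)/n$, and let $\tau$ be an independent uniform time. Each action sequence determines all the later ones, so

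$$
\begin{aligned}
nr_j&\ge I(X^n;A_{j:m}^n)\ge nI(X_\tau;A_{j:m,\tau}),\\
n(r_j-r_l)&=H(A_j^n|A_{l:m}^n)\le nH(A_{j,\tau}|A_{l:m,\tau}).
\end{aligned}
\tag{1}
$$

Take codes approaching $p$, and pass to a subsequence along which the $r_j$ converge. ∎

## V. Three Controllers

**Theorem V.1.** *For $m=3$ and the delays below, $p\in\mathcal P$ if and only if*

$$
H(A_1|Z_1)\ge I(X;A_{1:3}),\qquad H(A_2|Z_2)\ge I(X;A_{2:3}).
$$

| Case | $(d_2,d_3)$ | $Z_1$ | $Z_2$ |
|---|---|---|---|
| 1 | $(1,-\infty)$ | $A_2$ | constant |
| 2 | $(-\infty,1)$ | constant | $A_3$ |
| 3 | $(1,1)$ | $(A_2,A_3)$ | $A_3$ |

### A. Achievability

Use $T$ blocks of length $n$. Block $t$ has its own three-layer superposition codebook, indexed as follows.

| Case | Base layer | Middle layer | Top layer |
|---|---|---|---|
| 1 | $A_2(a_t;b_{t-2})$ | $A_3(b_t;a_{t+1})$ | $A_1(c_t)$ |
| 2 | $A_3(a_t;b_{t-2})$ | $A_2(b_t;a_{t+1})$ | $A_1(c_t)$ |
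| 3 | $A_3(a_t)$ | $A_2(b_t;a_{t+1})$ | $A_1(c_t;a_{t+2},b_{t+1})$ |

The first index of each layer is chosen to cover the source block. Its rate is $\epsilon$ plus the mutual information between $X$ and that layer, given the layers beneath it. Indices after a semicolon are only carried. All indices whose subscripts lie outside $\{3,\dots,T-2\}$ are fixed at $1$.

Controller 1 chooses $a_3,a_4,b_3,a_5,b_4,\dots$ in this order, and then the $c_t$. Each choice searches a list of words that has not been examined before. Repeated use of Lemma IV.2 with one level therefore lets us assume that the selected words have the target law with the source in blocks $3,\dots,T-2$, and that all other words are drawn as usual.

The other controllers decode as follows.

1. In Case 1, Controller 2 knows the base word of block $t$ and recovers $(b_t,a_{t+1})$ from the $A_1$ word. This gives it the next base word. Controller 3 recovers $(a_t,b_{t-2})$ from each $A_2$ word and then acts.
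2. In Case 2, Controller 2 decodes backward. Knowing $(b_t,a_{t+1})$, it recovers $(a_t,b_{t-2})$ from the $A_1$ word. Controller 3 knows the base word of block $t$ and recovers $(b_t,a_{t+1})$ from the $A_2$ word.
3. In Case 3, Controller 2 knows the base and middle words of block $t$ and recovers $(a_{t+2},b_{t+1})$ from the $A_1$ word. Controller 3 proceeds as in Case 2.

In every case, Controller $j+1$ compares its observation with $O(2^{n(I(X;A_{j:3})+3\epsilon)})$ words that would give a wrong answer. Given the selected words, each has law $\prod_i p(a_{j,i}|z_{j,i})$. The hypothesis leaves $2^{O(n\epsilon)}$ matches with high probability. Controller $j$ can form the same list, and it breaks the tie after the block as in Section IV. Let $n\to\infty$, then $T\to\infty$ and $\epsilon\to0$.

### B. Converse

The letter $Z_{j,i}$ is a function of $A_j^{i-1}$. Hence

$$
H(A_j^n)=\sum_iH(A_{j,i}|A_j^{i-1})\le nH(A_{j,\tau}|Z_{j,\tau}).
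$$

Combine this with the first line of (1). ∎

## VI. Four Controllers

**Theorem VI.1.** *Consider the cascade with delays $(-\infty,1,-\infty,-\infty)$ and a uniform source. No algorithm, given the finite alphabets and a rational score function $\Pi$, lists rational upper bounds on $v(\Pi)$ whose infimum is $v(\Pi)$. In particular, no algorithm always computes $v(\Pi)$ to within an additive error of $1$.*

The second statement follows from the first by rescaling $\Pi$.

We first state the result from which we reduce. Let $w_1,\dots,w_r$ be elements of a finitely generated free group, and let $\varphi:\{0,1\}^r\to\mathbb Q$. Assigning a permutation of a finite set to each generator assigns a permutation $\pi_w$ to each group element $w$. Define

$$
\mathrm{val}=\sup_\pi\ \mathbf E_x\,\varphi\big(\mathbf 1\{\pi_{w_1}x=x\},\dots,\mathbf 1\{\pi_{w_r}x=x\}\big).
\tag{2}
$$

Here $x$ is a uniform point, and the supremum is over all nonempty finite sets and all assignments. The sofic value of a subgroup test [12] is a quantity of this form.

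**Theorem VI.2** ([12], [13]). *No algorithm, given $w_1,\dots,w_r$, $\varphi$ and a rational $\delta>0$, computes $\mathrm{val}$ to within $\delta$.*

We may assume that the $w_j$ are distinct and different from the identity $w_0=1$. We extend $\varphi$ multilinearly to $\mathbb R^r$.

### A. The Game

Let $\mathcal W$ consist of the identity, the generators, their inverses, and all prefixes of the reduced words $w_j$. We introduce objects called *bundles*, each with up to three names.

| Bundle | First name | Second name | Third name |
|---|---|---|---|
| $(u,v)$, where $u,v,uv\in\mathcal W$ | $u$ | $v$ | $uv$ |
| $q_j$, where $0\le j\le r$ | $w_j$ | none | a new symbol $*$ |

Two distinct bundles share a name in at most one column. Identify the bundles with disjoint sets of sizes $2,4,8,\dots$, and let $\mathcal K$ be their union, with $k=|\mathcal K|$. A union of bundles is determined by its size.

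At each stage there are three vectors in $\{0,1\}^{\mathcal K}$: a *request* $S$ and two *forecasts* $P$ and $Q$. Fix a positive integer $W$. The game has the following *lanes*, each of which is one warehouse.

| Set $J$ | From | To | Width |
|---|---|---|---|
| $\{c\}$, for each $c\in\mathcal K$ | $P$ | $S$ | $2W^2$ |
| $\{c\}$, for each $c\in\mathcal K$ | $Q$ | $S$ | $3W^2$ |
| each bundle $b$ | $P$ | $S$ | $W$ |
| each bundle $b$ | $Q$ | $S$ | $W$ |
| $b\cup b'$, same first name | $P$ | $S$ | $W$ |
| $b\cup b'$, same second name | $Q$ | $P$ | $W$ |
| $b\cup b'$, same third name | $Q$ | $S$ | $W$ |

The last three rows range over unordered pairs of distinct bundles. Lanes in the first two rows are *wide*, and the rest are *narrow*.

For a lane $a$ of width $W_a$, the *input gate* $U_a$ is the parity over $J$ of its "from" vector. The *output gate* $V_a$ is the parity over $J$ of its "to" vector.

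Each of the vectors $D$, $Y$ and $R$ has $W_a$ bits for each lane $a$. We think of $D$ as the files and $Y$ as the shelves. The product $U\cdot Y$ replaces $Y_a$ by zeros when $U_a=0$, and $V\cdot D$ is defined in the same way.

The source letter is a uniform pair $X=(D,S)$. The actions are arbitrary bit strings with the field lengths shown in (3). A tuple $(X,A_{1:4})$ is *legal* if

$$
A_1=(D,\,P,\,Q,\,U\cdot Y),\quad A_2=(V\cdot D,\,R),\quad A_3=D,\quad A_4=Y
\tag{3}
$$

for some $P,Q,Y,R$ such that $P$ and $Q$ agree on $q_0$. A distribution is *admissible* if it is supported on legal tuples and

$$
\mathbf E\,[\,2|P|+3|Q|\,]\le 5k/2,
\tag{4}
$$

where $|\cdot|$ denotes Hamming weight. Reading $P$ and $Q$ from $A_1$, define the score

$$
\Pi=\varphi(\zeta_1,\dots,\zeta_r),\qquad \zeta_j=\prod_{c\in q_j}(-1)^{P_c+Q_c}.
$$

Let $v_W$ be the maximum of $\mathbf E\,\Pi$ over admissible distributions in $\mathcal P$.

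**Proposition VI.3.** *For every $W$ we have $v_W\ge\mathrm{val}$. As $W\to\infty$ with the words and $\varphi$ fixed, $v_W\le\mathrm{val}+O(1/W)$.*

### B. Achievability

Take an assignment $\pi$ on a set of size $h$. Divide time into blocks of length $h$, and write a time as $(t,x)$, where $t$ is the block and $x$ is the place within it. Define

$$
\sigma_u(t,x)=(t+1,\pi_ux).
$$

For $b=(u,v)$, put $\alpha_b=\sigma_u$ and $\beta_b=\sigma_u\sigma_v$. For $b=q_j$, put $\alpha_b=\sigma_{w_j}$ and $\beta_b=\sigma_1$. The forecasts are

$$
P_{i,c}=S_{\alpha_b(i),c},\qquad Q_{i,c}=S_{\beta_b(i),c}\qquad(c\in b).
$$

The maps $\alpha_b$, $\alpha_b^{-1}\beta_b$ and $\beta_b$ depend only on the first, second and third name of $b$, respectively, when that name exists. So each lane $a$ has a bijection $\gamma_a$ of time with

$$
\gamma_a(i)>i,\qquad U_{i,a}=V_{\gamma_a(i),a}.
$$

Set $Y_{i,a}=D_{\gamma_a(i),a}$ and $R_i=D_{i-1}$.

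Controller 1 can compute all of these sequences. Controller 2 copies each part of $(V\cdot D,R)$ from an earlier action of Controller 1. Controller 3 recovers $D$ from $R$, and Controller 4 rearranges it into $Y$. Over a finite horizon, this fails only in a bounded number of blocks at the two ends.

The limiting distribution is admissible, since the forecast bits are fair and $\alpha_{q_0}=\beta_{q_0}$. At time $(t,x)$ the signs $\zeta_j$ are independent. The sign $\zeta_j$ equals $1$ if $\pi_{w_j}x=x$, and it has mean zero otherwise. By multilinearity, the expected score is the expectation in (2). Thus $v_W\ge\mathrm{val}$.

### C. Converse

Fix $W$, an admissible $p\in\mathcal P$, and deterministic codes whose expected empirical distributions tend to $p_0p$. The notation $o(n)$ refers to this sequence of codes. Constants in $O(\cdot)$ depend only on the words and $\varphi$. We assume that $W$ is large in terms of these constants. Since $W$ is fixed along the sequence, any $o(n)$ term can eventually be absorbed into $O(n/W^2)$.

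From now on, $D,S,P,Q,Y$ denote whole sequences. The forecasts are read from $A_1^n$, and $Y=A_4^n$. The bits of $S$, $P$ and $Q$ are indexed by *positions* in $\Gamma=\{1,\dots,n\}\times\mathcal K$. Put $N=nk$ and $\omega=(D,Y)$.

Let $\Xi$ be the bitwise difference between the actual actions and the right sides of (3), with $R$ read from $A_2^n$. It is nonzero at $o(n)$ stages in expectation, so $H(\Xi)=o(n)$. We need only two consequences of the cascade structure.

- **(a)** By the strict causality of Controller 2, $(V\cdot D)_i$ is a function of $(D^{i-1},P,Q,U\cdot Y,\Xi)$.
- **(b)** Since Controller 4 sees only $A_3^n$, the sequence $Y$ is a function of $(D,\Xi)$. Hence $I(S;\omega)\le H(Y|D)=o(n)$.

By (b), there is a uniform $\tilde S\in\{0,1\}^\Gamma$, independent of $\omega$, with

$$
\mathbf E|S\oplus\tilde S|=o(n).
$$

This is Marton's coupling [18]. Given $\omega$, reveal the bits of $S$ in order and couple each maximally to a new fair bit. Pinsker's inequality and Cauchy–Schwarz bound the expected number of disagreements by $\sqrt{N\,I(S;\omega)}$.

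#### Step 1: An inequality for replicas

Take two or three sequences $\tilde S^\ell$, each uniform given $\omega$, and coupled in any way. For each $\ell$, independently draw $(S^\ell,P^\ell,Q^\ell,\Xi^\ell)$ from the conditional law of $(S,P,Q,\Xi)$ given $\omega$ and $\tilde S=\tilde S^\ell$. These *replicas* share their files and shelves, and each satisfies (a). We claim that

$$
G:=\sum_{i,a}W_a\,\mathbf E\Big[\max_\ell V^\ell_{i,a}-\max_\ell U^\ell_{i,a}\Big]\le 9N+o(n).
\tag{5}
$$

Let $T$ consist of $(S^\ell,P^\ell,Q^\ell,\Xi^\ell,U^\ell\cdot Y)$ for all $\ell$. The first four components have total entropy at most $9N+o(n)$, and they determine all the gates. Therefore

$$
H(T)\le 9N+o(n)+\sum_{i,a}W_a\,\mathbf E\max_\ell U^\ell_{i,a}.
$$

By (a), the pair $(T,D^{i-1})$ determines $D_{i,a}$ whenever some $V^\ell_{i,a}$ equals $1$. The chain rule gives

$$
H(D|T)\le\sum_{i,a}W_a\Big(1-\mathbf E\max_\ell V^\ell_{i,a}\Big).
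$$

Since $\sum_{i,a}W_a=H(D)\le H(T)+H(D|T)$, we obtain (5).

Write $G=G_{\rm wide}+G_{\rm narrow}$. Altering the requests and forecasts of the replicas in $e$ bits in expectation changes $G_{\rm wide}$ by $O(W^2e)$ and $G_{\rm narrow}$ by $O(We)$.

For $J\subseteq\Gamma$, let $\chi_J(s)=(-1)^{\sum_{j\in J}s_j}$. We will twice use a *shift coupling*, which has two replicas with $\tilde S^2=\tilde S^1\oplus Z$. The shift $Z$ may depend on $\omega$, but it is independent of $\tilde S^1$ given $\omega$. If a gate is the parity of $\tilde S$ over a nonempty set $J$, then the expected maximum of its two replicas, given $(\omega,Z)$, is

$$
\tfrac34-\tfrac14\chi_J(Z).
\tag{6}
$$

#### Step 2: The forecasts are permutations of the requests

**Lemma VI.4.** *There are permutations $\Sigma_P,\Sigma_Q$ of $\Gamma$, depending only on $\omega$, such that*

$$
\mathbf E|P\oplus(\tilde S\circ\Sigma_P)|+\mathbf E|Q\oplus(\tilde S\circ\Sigma_Q)|=O(n/W^2).
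$$

*Proof.* List the $2N$ forecast bits as $B_\nu$. Give weight $\kappa_\nu=2$ to the bits of $P$ and $\kappa_\nu=3$ to those of $Q$. For each $\omega$, expand

$$
f_\nu(s)=\mathbf E\big[(-1)^{B_\nu}\,\big|\,\omega,\tilde S=s\big]=\sum_{J\subseteq\Gamma}\hat f_\nu(J)\chi_J(s).
$$

Parseval's identity gives $\sum_J\hat f_\nu(J)^2\le1$. Let $\theta(\nu)$ be a position $j$ that maximizes $\hat f_\nu(\{j\})$, and let $\mu_\nu\in[-1,1]$ be the maximum. Then

$$
\Delta:=\sum_\nu\Pr\big(B_\nu\ne\tilde S_{\theta(\nu)}\big)=\tfrac12\sum_\nu\mathbf E(1-\mu_\nu).
$$

The *load* of a position $j$ is $L(j)=\sum_{\nu:\theta(\nu)=j}\kappa_\nu$. Let $M=\{j:L(j)<5\}$. The average load is $5$, so the total excess above $5$ is at most $5|M|$. Since $L\le6(L-5)$ for $L\ge6$, the positions with load different from $5$ carry total load $O(|M|)$.

A load of exactly $5$ comes from one bit of $P$ and one bit of $Q$. We can therefore change $O(|M|)$ values of $\theta$ so that its restrictions to $P$ and to $Q$ become permutations $\Sigma_P$ and $\Sigma_Q$. Call $(\tilde S,\tilde S\circ\Sigma_P,\tilde S\circ\Sigma_Q)$ the *ideal* sequences. The expected number of bits in which they differ from $(S,P,Q)$ is

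$$
e=O(\Delta+\mathbf E|M|)+o(n).
\tag{7}
$$

*Bounding $|M|$.* Use the shift coupling with $Z$ equal to the indicator of $M$. In the wide lanes, replace $S$ by $\tilde S$ and $B_\nu$ by $\tilde S_{\theta(\nu)}$. By (6),

$$
\begin{aligned}
G_{\rm wide}&\ge\frac{W^2}{2}\,\mathbf E\sum_{j\in M}(5-L(j))-O(W^2\Delta)-o(n)\\
&\ge\frac{W^2}{2}\,\mathbf E|M|-O(W^2\Delta)-o(n).
\end{aligned}
$$

In the narrow lanes, substitute the ideal sequences. Every gate then has expected maximum $1/2$, except for the $O(|M|)$ gates whose sets meet $M$. So $G_{\rm narrow}\ge-O(We+W\mathbf E|M|)$. For large $W$, (5) and (7) now give $\mathbf E|M|=O(\Delta+n/W^2)$, and hence

$$
e=O(\Delta+n/W^2).
\tag{8}
$$

*Bounding $\Delta$.* Take $\tilde S^1$ and $\tilde S^2$ uniform, and take $Z$ with i.i.d. Bernoulli$(3/4)$ bits. Let these three sequences and $\omega$ be independent, and set

$$
\tilde S^3=\tilde S^1\oplus\tilde S^2\oplus Z.
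$$

The sequences $\tilde S^\ell$ are pairwise independent. At any position, all three vanish with probability $1/16$. For a forecast bit,

$$
\begin{aligned}
\Pr(B^1_\nu=B^2_\nu=B^3_\nu=0\mid\omega)
&=\tfrac18\,\mathbf E\Big[\prod_{\ell=1}^3\big(1+f_\nu(\tilde S^\ell)\big)\,\Big|\,\omega\Big]\\
&=\tfrac18\Big[(1+\hat f_\nu(\emptyset))^3+\sum_{J\ne\emptyset}(-\tfrac12)^{|J|}\hat f_\nu(J)^3\Big]\\
&\ge\tfrac18\Big[1+3\hat f_\nu(\emptyset)-\tfrac12\max(\mu_\nu,\tfrac12)\Big]\\
&\ge\tfrac1{16}+\tfrac38\hat f_\nu(\emptyset)+\tfrac1{64}(1-\mu_\nu).
\end{aligned}
$$

The first inequality uses Bernoulli's inequality, Parseval, and the bound $(-\frac12)^{|J|}\hat f_\nu(J)\ge-\frac12\max(\mu_\nu,\frac12)$ for nonempty $J$. The second uses $1-\max(\mu,\frac12)\ge(1-\mu)/4$ on $[-1,1]$.

Condition (4) says that $\sum_\nu\kappa_\nu\mathbf E\hat f_\nu(\emptyset)\ge-o(n)$. Summing with weights $W^2\kappa_\nu$ gives

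$$
G_{\rm wide}\ge W^2\Delta/16-o(n).
$$

For the ideal sequences, the two gates of a narrow lane are parities over equally many distinct positions. The coupling is i.i.d. across positions given $\omega$, so their contributions cancel. Thus $G_{\rm narrow}\ge-O(We)$. By (5) and (8),

$$
W^2\Delta/16\le O(W\Delta)+O(n).
$$

For large $W$ this yields $\Delta=O(n/W^2)$, and (8) completes the proof. ∎

#### Step 3: Input gates match output gates

For the ideal sequences, given $\omega$, each narrow gate is the parity of $\tilde S$ over a nonempty subset of $\Gamma$. Call these subsets the *input sets* $J^{\rm in}_{i,a}$ and the *output sets* $J^{\rm out}_{i,a}$. Let $\mathcal B$ be the family of input sets that are not the output set of any narrow lane at any time. We claim that

$$
\mathbf E|\mathcal B|=O(n/W).
\tag{9}
$$

Each input or output set has at most $k$ elements, and each position lies in $O(1)$ of them. A greedy choice therefore gives $\mathcal B'\subseteq\mathcal B$, with $|\mathcal B|=O(|\mathcal B'|)$, such that no input or output set meets two members of $\mathcal B'$. In particular, the members of $\mathcal B'$ are disjoint.

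Use the shift coupling with $Z$ uniform subject to $\chi_J(Z)=1$ for all $J\in\mathcal B'$. Given $\omega$, the mean of $\chi_J(Z)$ is $1$ if $J$ is a union of members of $\mathcal B'$, and $0$ otherwise. An input or output set is such a union only if it is itself a member.

Substitute the ideal sequences in every lane. By Lemma VI.4, this changes $G$ by $O(n)$. The wide lanes now cancel exactly, because $\Sigma_P$ and $\Sigma_Q$ are permutations. By (6), the narrow lanes contribute

$$
\frac W4\sum_{i,\ a\text{ narrow}}\mathbf E\big[\chi_{J^{\rm in}_{i,a}}(Z)-\chi_{J^{\rm out}_{i,a}}(Z)\big]\ge\frac W4\,\mathbf E|\mathcal B'|.
$$

So (5) implies (9).

#### Step 4: Recovering an assignment

Call a time *good* if none of its input sets is in $\mathcal B$. By (9), the expected number of other times is $O(n/W)$. For permutations of $\{1,\dots,n\}$ that depend on $\omega$, write $\approx$ if they differ at $O(n/W)$ points in expectation. This relation survives any bounded number of compositions, inversions and substitutions.

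The only output sets of size $|b|$ are the sets $\{j\}\times b$. At a good time $i$ we may therefore write

$$
\Sigma_P(\{i\}\times b)=\{\alpha_b(i)\}\times b,\qquad
\Sigma_Q(\{i\}\times b)=\{\beta_b(i)\}\times b.
\tag{10}
$$

The maps $\alpha_b$ and $\beta_b$ are injective on good times. Extend them to permutations.

Only one lane has sets of size $|b\cup b'|$, so at good times its input sets are among its own output sets. If $b$ and $b'$ share their first name, this gives $\alpha_b\approx\alpha_{b'}$. If they share their third name, it gives $\beta_b\approx\beta_{b'}$.

If they share their second name, then each good $i$ has a time $j$ with

$$
\Sigma_Q\big(\{i\}\times(b\cup b')\big)=\Sigma_P\big(\{j\}\times(b\cup b')\big).
$$

The map $i\mapsto j$ is injective, so $j$ is also good, apart from $O(n/W)$ exceptions in expectation. Then (10) gives $\alpha_b^{-1}\beta_b\approx\alpha_{b'}^{-1}\beta_{b'}$.

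Define $\sigma_u=\alpha_{(u,1)}$ and $\rho_v=\alpha_{(1,v)}^{-1}\beta_{(1,v)}$. We have shown that $\beta_{(u,v)}\approx\sigma_u\rho_v$. The bundles $(u,v)$ and $(uv,1)$ have the same third name, so

$$
\sigma_u\rho_v\approx\sigma_{uv}\rho_1\qquad(u,v,uv\in\mathcal W).
$$

Taking $u=1$ gives $\rho_v\approx\sigma_1^{-1}\sigma_v\rho_1$. Substituting this back, we find

$$
(\sigma_1^{-1}\sigma_u)(\sigma_1^{-1}\sigma_v)\approx\sigma_1^{-1}\sigma_{uv}.
\tag{11}
$$

Assign the permutation $\pi_g=\sigma_1^{-1}\sigma_g$ to each generator $g$. Apply (11) first to $gg^{-1}=1$, and then along the prefixes of $w_j$. This gives

$$
\pi_{w_j}\approx\sigma_1^{-1}\sigma_{w_j}.
$$

It remains to evaluate the score. At a good time $i$, given $\omega$, the signs $\zeta_0,\dots,\zeta_r$ computed from the ideal sequences are independent. By (10), their means are $\mathbf 1\{\alpha_{q_j}(i)=\beta_{q_j}(i)\}$.

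Legality requires the actual $\zeta_0$ to equal $1$ at all but $o(n)$ times in expectation. Together with Lemma VI.4, this forces $\beta_{q_0}\approx\alpha_{q_0}\approx\sigma_1$. All the $q_j$ share their third name, so $\beta_{q_j}\approx\sigma_1$. Their first names give $\alpha_{q_j}\approx\sigma_{w_j}$.

The means of the ideal signs are thus $\mathbf 1\{\pi_{w_j}i=i\}$, except at $O(n/W)$ times in expectation. By multilinearity and Lemma VI.4, the expected average score is within $O(1/W)$ of

$$
\mathbf E_\omega\ \frac1n\sum_{i=1}^n\varphi\big(\mathbf 1\{\pi_{w_1}i=i\},\dots,\mathbf 1\{\pi_{w_r}i=i\}\big),
$$

which is at most $\mathrm{val}$. This proves Proposition VI.3. ∎

### D. Proof of Theorem VI.1

For rational $\lambda_1,\lambda_2\ge0$, define the rational score function

$$
\Pi_{W,\lambda}=\Pi-\lambda_1\mathbf 1\{\text{illegal}\}-\lambda_2\big(2|P|+3|Q|-5k/2\big).
$$

Since $\mathcal P$ is compact and convex, the minimax theorem gives $v_W=\inf_\lambda v(\Pi_{W,\lambda})$. By Proposition VI.3,

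$$
\mathrm{val}=\inf_{W,\lambda}v(\Pi_{W,\lambda}).
$$

Suppose an algorithm listed upper bounds as in the theorem. Running it in parallel on all the games $\Pi_{W,\lambda}$ would list upper bounds with infimum $\mathrm{val}$. Enumerating the assignments in (2) lists lower bounds with supremum $\mathrm{val}$. Waiting until the two lists come within $\delta$ of each other would contradict Theorem VI.2. ∎

## VII. Consequences and Extensions

By a *finite-letter characterization* we mean an algorithm that, given the alphabets, produces finitely many finite auxiliary alphabets and finitely many non-strict inequalities. The inequalities are linear, with rational coefficients, in the probabilities and joint entropies of the source, actions and auxiliaries. Their solution set must project onto a set whose convex hull is $\mathcal P$. This definition covers Markov and independence conditions, and formulas with a computable number of letters.

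**Corollary VII.1.** *For the cascade of Theorem VI.1, with a uniform source and with the alphabets as part of the input:*

1. *There is no finite-letter characterization of $\mathcal P$.*
2. *No computable function of the game bounds the block length needed to come within $1$ of $v(\Pi)$.*
3. *No algorithm decides whether a given rational $p$ is achievable.*

*Proof.* For 1, cover the simplex of joint distributions by small cells. Discard the cells on which some inequality provably fails, using a modulus of continuity for entropy, and bound the score on the rest. By compactness, these upper bounds converge to $v(\Pi)$ as the cells shrink. This contradicts Theorem VI.1.

For 2, exhaustive search up to the bound would compute $v(\Pi)$ to within $1$.

For 3, let $p_{\rm u}$ make the actions uniform, mutually independent and independent of the source. Put $L=\lceil\log|\mathcal X|\rceil+1$. In $L$ stages the controllers can pass $X_{L+1}$ down the line, masking every action with a fresh shared uniform pad. At stage $L+1$ they can then sample from any $p$. Hence $(Lp_{\rm u}+p)/(L+1)\in\mathcal P$ for every $p$, so $\mathcal P$ contains a ball of computable radius $\varrho$ about $p_{\rm u}$.

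If $p^*$ is optimal and $0<\eta<1$, convexity gives a ball of radius $\eta\varrho$ in $\mathcal P$ about $(1-\eta)p^*+\eta p_{\rm u}$. Testing a fine rational grid for membership would therefore approximate $v(\Pi)$ to any accuracy. ∎

Theorem VI.1 also holds in three variations of the model.

*Public past.* Controller 2 may see the past source letters, as in [2]. Fact (a) then involves $S$ as well, and $S$ is already part of $T$ in Step 1.

*Longer delay.* Controller 2 may be restricted to $A_1^{i-d}$ for any fixed finite $d\ge1$. The converse is unchanged. In the achievability proof, let $\sigma_u$ advance by $d$ blocks and set $R_i=D_{i-d}$.

*Longer cascades.* Any number of non-causal controllers may be added at either end. Give the new leading controllers the source alphabet, and let the score ignore all the new actions. The optimal score does not change.

The alphabets in our reduction grow with the instance, so we make no claim about any one fixed choice of alphabets. Nor do we exclude formulas whose auxiliaries have no computable cardinality bound. By Theorem VI.1, however, no such formula could be evaluated algorithmically.

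## References

[1] P. Cuff and L. Zhao, "Coordination using implicit communication," *Proc. IEEE Information Theory Workshop*, 2011. arXiv:1108.3652.

[2] O. Gossner, P. Hernández and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, pp. 1603–1636, 2006.

[3] H. Asnani, H. Permuter and T. Weissman, "Successive refinement with decoder cooperation and its channel coding duals," arXiv:1203.4865.

[4] B. Larrousse, S. Lasaulce and M. Wigger, "Coordination in state-dependent distributed networks: The two-agent case," arXiv:1501.06493.

[5] G. Cervia, L. Luzzi, M. Le Treust and M. R. Bloch, "Strong coordination of signals and actions over noisy channels with two-sided state information," arXiv:1801.10543.

[6] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

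[8] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*, Springer, 1987.

[9] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[12] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[13] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

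[15] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[16] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[17] J. Håstad, "On bounded occurrence constraint satisfaction," *Inf. Process. Lett.*, vol. 74, 2000.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
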